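# An Area Law for the Memory Traffic of Multi-Token Joint Decoding in Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token joint decoding with an auxiliary model aims to lower both the perplexity of generated text and the memory traffic that dominates its energy cost. We determine the optimal trade-off between the two, over all algorithms that stream the weights past a small memory, for a random network with one layer of $n$ parity features and a fixed output head. The memory holds $n^a$ bits with $0<a<1$, the prompt is random, and the output length $N$ satisfies $\log n\ll N=n^{o(1)}$. Arithmetic and a noisy auxiliary copy of the network are free.

The answer is an area law. With $S$ bits of memory, sampling with vanishing error takes $(A+o(1))N/\log S$ sweeps over the weights. Here $A$ is the area under the curve of prediction error, in KL divergence, against the fraction of weights read. A variational form of the law gives the lowest perplexity at each traffic rate. The lower bounds need no complexity assumption, and a pipelined joint decoder attains them. For a softmax head, this decoder can have both lower perplexity and less traffic than every faithful sampler. Decoders that only call the whole target model are then strictly suboptimal, by an unbounded factor for small perplexity gains.

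## 1 Introduction

Large language models generate text token by token, and each step moves the weights from off-chip memory to the arithmetic units. Qin et al. (2025) give evidence that this movement accounts for most of the energy spent at small batch sizes. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces it by checking several drafted tokens in one pass. Qin et al. add a second goal. Their multi-token joint decoding (MTJD) selects a block of tokens by its joint likelihood, and their multi-token assisted decoding (MTAD) approximates MTJD with an auxiliary model. In their experiments, perplexity and energy fall together.

This raises a basic question: what is the lowest perplexity that a given amount of memory traffic can buy? Recent limits for speculative decoding (Pankratov & Alistarh, 2025; Pan, 2026) concern lossless decoders that call the target as a black box. A real decoder sees the weights. Halfway through a pass it holds partial sums, and it can use them to drop some candidates and start others. It may also keep sketches of the weights, or a small model distilled from them.

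We answer the question for a wide random network, allowing all of these strategies. The governing principle is that **a choice among candidates costs traffic in proportion to the fraction of the model read before the choice is made**. We make four contributions.

1. We find the asymptotically exact traffic–perplexity frontier over all streaming decoders (Theorem 3.2).
2. We show that the optimal traffic for sampling, and for greedy decoding, is the area under an explicit information curve (Theorem 3.3).
3. We give a pipelined form of MTJD that attains both limits. For a softmax head it can beat every faithful sampler in traffic and perplexity at once (Corollary 4.1).
4. We prove that whole-model verification, as in MTAD and tree-based speculation, falls short of these limits (Theorem 4.2).

All results are asymptotic and hold in the setting of Section 2. We report no experiments.

## 2 Preliminaries

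### 2.1 Target and Auxiliary Models

Fix a vocabulary $[V]$ with $V\ge2$, a dimension $d$, and $\sigma\ge0$. Fix a *head* $G$, the softmax of a finite ReLU network from $\mathbb R^d$ to $\mathbb R^V$. Then $\ell_y(z)=\log G_y(z)$ is Lipschitz. The *softmax head* is the case $d=V$, $G=\operatorname{softmax}$.

The width $n$ tends to infinity through powers of two. We take $N=n^{o(1)}$ with $N/\log n\to\infty$. A *context* is a string of at most $3N$ tokens. Neuron $i$ has uniform signs $u_{i,t,y}$ and standard Gaussian weights $w_i^0,w_i\in\mathbb R^d$, all independent. The target model is

$$
\phi_i(v)=\prod_{t\le|v|}u_{i,t,v_t},\qquad z(v)=\frac1{\sqrt n}\sum_{i=1}^n(\sigma w_i^0+w_i)\phi_i(v),\qquad p(\cdot\mid v)=G(z(v)).
$$

This is a feedforward language model in the style of Bengio et al. (2003), with a periodic activation. The auxiliary model is the same network with weights $\sigma w_i^0$. It is uninformative when $\sigma=0$.

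### 2.2 Decoding and Perplexity

The prompt $x$ is uniform on $[V]^N$. For an output $y\in[V]^N$, write $v_t=xy_{<t}$ for its $t$-th context. Then

$$\log \mathrm{PPL}(y)=-\frac1N\sum_{t=1}^N\log p(y_t\mid v_t).$$

A *reference rule* draws each $y_t$ from $\rho(\cdot\mid z(v_t))$. Sampling has $\rho=G$. Greedy decoding puts all mass on $\arg\max G(z)$, and in this case we assume that the maximizer is unique for almost every $z$.

The *error* of a decoder is the total variation distance between its joint law of (network, prompt, output) and that of the reference rule. For greedy decoding this is the probability of a wrong output. A decoder is *faithful* if its error tends to zero. Logarithms are natural, and "whp" means with probability tending to one.

### 2.3 Memory Traffic

Fix $a>0$ and $b\ge0$ with $a+b<1$. A *decoder* has three resources:

- free access to the features, the weights $w^0$, the prompt and an unlimited random string;
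- $M=\lceil n^b\rceil$ bits of read-only *advice*, computed arbitrarily from the entire network before the prompt is drawn;
- a writable state of $S=\lfloor n^a\rfloor$ bits, initially blank.

The advice can hold any distilled draft model of that size. A *sweep* presents $w_1,\dots,w_n$ in order. After each weight, the decoder updates its state by an arbitrary measurable function of that weight, the time and its resources. After $T$ sweeps it computes $y$ from its resources. It has **rate $c$** if

$$T\le cN/\log S .$$

## 3 Methodology

We first state the limits. We then describe the decoder that attains them and the inequality that rules out anything better. Proofs are in Appendix A.

### 3.1 The Area Law

During a sweep, the partial sum for a fixed context moves like a Brownian motion. Let $\mu$ be the law of independent $(Y,\xi_0,W)$, where $Y$ is a uniform token, $\xi_0\sim\mathcal N(0,I_d)$, and $W$ is a standard Brownian motion in $\mathbb R^d$. The hidden state after a fraction $s$ of the weights is represented by $Z_s=\sigma\xi_0+W_s$. A decoder selects its text, so along that text these variables follow some other law $\nu$.

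**Definition 3.1 (Area).** Let $D_s(\nu)$ be the KL divergence of $\nu$ from $\mu$, restricted to $(Y,\xi_0,W_{[0,s]})$. For $D_1(\nu)<\infty$, set

$$
A(\nu)=\int_0^1\big(D_1(\nu)-D_s(\nu)\big)\,ds .
$$

The *frontier* is

$$
\Psi(c)=\sup\big\{\mathbb E_\nu\,\ell_Y(Z_1):\ D_1(\nu)\le\log V,\ A(\nu)\le c\big\}.
$$

The first constraint reflects the $\log V$ nats of choice available per token. The second is the traffic constraint. Since $A=\int_0^1s\,dD_s$, a nat spent at time $s$ costs $s$.

**Theorem 3.2 (Traffic–perplexity frontier).** *In the setting of Section 2, fix $c,\varepsilon>0$.*

*(a) Some decoder of rate $c$, using no advice, has $\log\mathrm{PPL}\le-\Psi(c)+\varepsilon$ whp.*

*(b) Every decoder of rate $c$ has $\log\mathrm{PPL}\ge-\Psi(c)-\varepsilon$ whp.*

For a reference rule, $\rho_s=\mathbb E_\mu[\rho(\cdot\mid Z_1)\mid Z_s]$ is the best prediction of the next token at time $s$. Define

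$$
I_\rho(s)=\mathbb E_\mu\,\mathrm{KL}(\rho_1\,\|\,\rho_s),\qquad A_\rho=\int_0^1I_\rho(s)\,ds .
$$

**Theorem 3.3 (Faithful decoding).** *In the setting of Section 2, let $\rho$ be sampling or greedy decoding.*

*(a) If $c>A_\rho$, some decoder of rate $c$, using no advice, is faithful.*

*(b) If $0<c<A_\rho$, the error of every decoder of rate $c$ tends to one.*

### 3.2 Computing the Frontier

Split the neurons into $k$ consecutive equal *shards*, where $k$ is a fixed power of two. A sweep consists of $k$ shard *loads*. The *marks* of a context are

$$
\xi_0(v)=\frac1{\sqrt n}\sum_iw_i^0\phi_i(v),\qquad \xi_j(v)=\sqrt{\frac kn}\sum_{i\in\text{shard }j}w_i\phi_i(v)\quad(1\le j\le k).
$$

Thus $z=\sigma\xi_0+k^{-1/2}\sum_{j\ge1}\xi_j$.

Let $\mu_k$ be the law of a uniform token $Y$ and independent standard Gaussian $\xi_0,\dots,\xi_k$. For a law $\nu$ on this space, let $D^j(\nu)$ be its divergence from $\mu_k$ on $(Y,\xi_0,\dots,\xi_j)$. Put

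$$A_k(\nu)=\frac1k\sum_{j=0}^{k-1}(D^k-D^j).$$

Let $\Psi_k(c)$ be the supremum of $\mathbb E_\nu\ell_Y(z)$ subject to $D^k\le\log V$ and $A_k\le c$.

**Lemma 3.4.** *The function $\Psi$ is concave and continuous on $(0,\infty)$. For $c>(\log V)/k$,*

$$\Psi\big(c-(\log V)/k\big)\le\Psi_k(c)\le\Psi(c).$$

*Moreover, for $c>0$,*

$$
\Psi_k(c)=\inf_{\alpha>0,\ \beta\ge0}\Big\{\alpha\log V+\beta c+\alpha\log\mathbb E_{Y,\xi_0}e^{\Phi_0/\alpha}\Big\},
$$

*where $\Phi_k=\ell_Y(z)$, $\Phi_{j-1}=\lambda_j\log\mathbb E_{\xi_j}e^{\Phi_j/\lambda_j}$ and $\lambda_j=\alpha+\beta j/k$. The expectations are under $\mu_k$.*

The recursion has the form of Parisi's recursion for spin glasses. Here the temperature $\lambda_j$ rises linearly with the fraction of the weights read, so early evidence is acted on more strongly than late evidence.

### 3.3 Pipelined Multi-Token Joint Decoding

Fix a nested sequence of finite partitions of $\mathbb R^d$ into half-open boxes, possibly unbounded, that generates the Borel sets. A *step function* depends only on the token and on the cells of the marks in one of these partitions.

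Let $f$ be a probability density with respect to $\mu_k$, and let $K$ be a block length. At context $v$, the *block rule* selects

$$
B=\arg\min_{u\in[V]^K}\frac{U_u}{F(u)},\qquad F(u)=\prod_{t=1}^Kf\big(u_t,\xi(vu_{<t})\big).\tag{1}
$$

The $U_u$ are independent standard exponential variables, fresh for each $v$. Thus $B$ is drawn with probability proportional to $F$. For $f=VG_Y(z)$, this is MTJD with sampling from the joint distribution.

The pipeline groups the output into *segments* of $L$ blocks. Segment $r$ enters at load $r$ and is committed after load $r+k-1$. The marks of its blocks are listed in the order in which those loads read the shards. A predictor $q_j$ estimates the law of $B$ from $U$ and the marks $\xi_0,\dots,\xi_j$ of the block. The decoder stores a tree whose edges are blocks, rooted at the committed text. At load $r$ it does the following.

1. **Reweight.** Give each stored edge in segment $r-j$ its probability under $q_j$. The weight of a node is the product of these probabilities along its path.
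2. **Prune and draft.** Delete nodes of weight below $1/Q$. Extend the surviving nodes at the end of segment $r-1$ through segment $r$ using $q_0$, with the same threshold.
3. **Load.** Stream the next shard. Accumulate its marks for every block in segments $r-k+1,\dots,r$ that starts at a stored node.
4. **Commit.** If $r\ge k$, follow (1) through segment $r-k+1$, commit it, and move the root. Stop with an arbitrary output if a required node is missing.

The *ideal run* applies (1) block after block with exact marks and no pruning.

**Lemma 3.5.** *Let $\nu=f\mu_k$, where either $f=V\rho(Y\mid z)$ for a reference rule, or $f$ is a positive step function with $D^k(\nu)<\log V$. Let $c>A_k(\nu)$ and $\varepsilon>0$. The parameters can be chosen so that the pipeline uses $S$ bits, has rate $c$, and agrees with the ideal run whp. Its output satisfies $-\log\mathrm{PPL}\ge\mathbb E_\nu\ell_Y(z)-\varepsilon$ whp.*

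### 3.4 Optimality

We prove the lower bounds for a larger class. A *$k$-shard decoder* of rate $c$ makes $R=\lfloor kcN/\log S\rfloor$ loads. It chooses each shard adaptively and updates its state by an arbitrary function of the whole shard and its resources. Every decoder is a $k$-shard decoder for every $k$.

A *schedule* $\pi=(\pi_1,\dots,\pi_N)$ is a sequence of orderings of the shards with at most $R$ constant pieces. Since $R=o(N)$, there are at most $(eN/R)^R(k!)^R=e^{o(N)}$ schedules. Let $\hat\nu_\pi$ be the empirical law of the $N$ pairs $(y_t,\xi(v_t))$, with the shard marks at position $t$ listed in the order $\pi_t$.

A *test* is a tuple of real step functions $(g_1,\dots,g_{k-1})$ such that

$$\mathbb E_{\mu_k}[e^{g_j}\mid Y,\xi_0,\dots,\xi_j]=1 .$$

**Lemma 3.6.** *Fix $k$, $c>0$, $\varepsilon>0$ and finitely many tests. For every $k$-shard decoder of rate $c$, whp there is a schedule $\pi$ for which all these tests satisfy*

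$$\sum_{j=1}^{k-1}\int g_j\,d\hat\nu_\pi\le kc+\varepsilon .\tag{2}$$

Informally, a decoder can have substantial information about only $S^{1+o(1)}$ candidate continuations. At any moment, its unresolved choices therefore amount to at most about $\log S$ nats. Summing over time, as in Little's law for queues, charges each choice for as long as it stays unresolved. The proof extracts such a candidate set from an arbitrary algorithm.

## 4 Energy Efficiency Analysis

Qin et al. split inference energy into an arithmetic term and a memory term. We study the energy of loading the target weights, which is proportional to the number of sweeps. Our pipeline may spend $S^{1+o(1)}$ operations per weight loaded, so its optimality concerns this term alone.

The first consequence confirms, in our model, that quality and traffic can improve together. The comparison is with all faithful samplers. Sampling has $\log\mathrm{PPL}\to h$ in probability, where $h$ is the mean entropy of $G(Z_1)$ under $\mu$.

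**Corollary 4.1.** *For the softmax head and any $\sigma\ge0$, there are $c,\varepsilon>0$ with the following two properties. Some decoder of rate $c$ has $\log\mathrm{PPL}\le h-\varepsilon$ whp. No decoder of rate $c+\varepsilon$ is a faithful sampler.*

The second consequence concerns the usual way of running the target. A *whole-model decoder* of rate $c$ has the free resources of Section 2.3, unlimited memory and no advice. It makes at most $cN/\log S$ calls, each returning $z(v)$ for at most $S$ contexts chosen before the call. This class includes beam search, tree-based speculation and MTAD with our auxiliary model, within that budget.

Let $\Psi_{\rm aux}$ be the supremum of $\mathbb E_\nu\ell_Y(Z_1)$ subject to $D_1=D_0\le\log V$. This describes selection by the auxiliary model alone.

**Theorem 4.2.** *In the setting of Section 2, the following hold.*

*(a) The error of a whole-model decoder of rate $c<I_\rho(0)$ tends to one. Also, $A_\rho<I_\rho(0)$ whenever $I_\rho(0)>0$.*

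*(b) For the softmax head there are $C_1,C_2>0$ such that, for each sufficiently small fixed $c>0$, every whole-model decoder of rate $c$ satisfies*

$$-\log\mathrm{PPL}\le\Psi_{\rm aux}+C_1\sqrt c\quad\text{whp},$$

*whereas*

$$\Psi(c)\ge\Psi_{\rm aux}+C_2\sqrt{c\log(1/c)} .$$

A small gain of $g$ nats per token over $\Psi_{\rm aux}$ thus requires rate $\Omega(g^2)$ with whole-model calls. The pipeline obtains it at rate $O(g^2/\log(1/g))$.

## 5 Related Work

**Limits of speculative decoding.** Pankratov & Alistarh (2025) show that a deterministic draft tree with $B$ nodes accepts at best about $\log B$ divided by the entropy, for i.i.d. token distributions. Pan (2026) obtains a cross-entropy rate for dependent text. Kobus & Gündüz (2025) use exponential races and obtain a rate governed by KL divergence. Theorem 4.2(a) is a bound of this kind. Our main theorems allow computation on the weights and cover lossy decoding. They replace the height $I_\rho(0)$ by the smaller area $A_\rho$.

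**Partial and pipelined computation.** Probability-ranked draft trees appear in EAGLE-2 (Li et al., 2024). Mohri et al. (2025) optimize hierarchies of increasingly accurate drafts, and Yu et al. (2026) combine speculation with pipeline parallelism. Our decoder uses these general ideas. What we add is its exact rate and the matching lower bound.

**Proof techniques.** The lower bound is related to pointer chasing (Nisan & Wigderson, 1993). We use the density-restoring partition of Göös, Pitassi & Watson (2017), applied message by message as in Mao, Yang & Zhang (2024). Advice is removed by the multi-instance method (see Chung et al., 2020). The rank estimate for exponential races is a form of the Poisson matching lemma (Li & Anantharam, 2021), and its use for entropy bounds follows Li & El Gamal (2018).

## 6 Conclusion

For the random networks studied here, one area functional determines the traffic of faithful decoding and the whole traffic–perplexity frontier. Attaining it requires using information from within a pass over the weights. Our analysis does not cover trained deep networks, strongly correlated contexts, access to individual weights in arbitrary order, or extra off-chip storage. Whether an area law holds in those settings remains open.

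## Appendix A. Proof

We repeatedly use the Donsker–Varadhan formula

$$\mathrm{KL}(\nu\|\mu)=\sup_g\Big\{\int g\,d\nu-\log\int e^g\,d\mu\Big\},$$

in which bounded continuous $g$ suffice. Taking $g=|\xi|^2/4$ shows that a bound on $D^k$ bounds the second moments of the marks.

### A.1 Near Independence of the Marks

Set $m=\lfloor n^{(1+a+b)/2}\rfloor$ and $\eta=n^{-(1-a-b)/8}$.

We use Theorem 12.31 of Foucart & Rauhut (2013). Sample $J$ orthonormal functions bounded by one at $n'\ge C\eta^{-2}m\log^4J$ independent points. Then, with probability at least $1-J^{-\log^3J}$, the empirical Gram matrix of any $m$ or fewer of them has spectrum in $[1-\eta,1+\eta]$.

As functions of a neuron's signs, the features of distinct contexts are distinct characters, hence orthonormal. Here $\log J=O(N)$, so $\eta^{-2}m\log^4J=n^{(3+a+b)/4+o(1)}=o(n)$. The conclusion therefore holds whp for each shard, and by averaging for the whole layer. **From now on, fix features with this property.** The fields $\xi_0,\dots,\xi_k$ are then independent and Gaussian, and two facts follow.

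**(N1)** On any $t\le m$ distinct contexts, the density of $\xi_j$ is at most $\big(\frac{1+\eta}{1-\eta}\big)^{dt/2}$ times the $\mathcal N(0,(1+\eta)I)$ density. This is immediate from the spectral bound.

**(N2)** A procedure that adaptively inspects the marks of $O(N)$ distinct contexts sees values within $o(1)$, in total variation, of independent standard Gaussians.

To see (N2), condition on the earlier values. Each new scalar is Gaussian with variance in $[1-\eta,1]$. Its mean is a linear form in the earlier values, with coefficient norm at most $\eta/(1-\eta)$. By the chain rule, the divergence of the independent law from the actual law is $O(\eta^2N^2)=o(1)$. Now apply Pinsker's inequality.

### A.2 Proof of Lemma 3.4

By the chain rule, $D_1-D_s$ is the divergence of $\nu$ from the law that follows $\nu$ until time $s$ and then uses fresh Brownian increments. That law is linear in $\nu$, so joint convexity of KL makes $A$ convex. The same holds for $A_k$. Hence $\Psi$ is concave. It is finite, and so continuous on $(0,\infty)$.

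Given a $k$-step law, fill in independent Brownian bridges. Then $D_{j/k}=D^j$, and monotonicity of $D_s$ gives $A\le A_k$. Thus $\Psi_k\le\Psi$.

Conversely, project a law on paths to its $k$ normalized increments. Data processing gives $D^k\le D_1$ and $D^k-D^j\le D_1-D_{j/k}$. Hence $A_k\le A+D_1/k$, which proves the other inequality.

The program for $\Psi_k(c)$ is convex and $\mu_k$ is strictly feasible, so Lagrange duality applies. Its penalty is

$$\alpha D^k+\beta A_k=\alpha D^0+\sum_{j=1}^k\lambda_j(D^j-D^{j-1}).$$

Each difference is the conditional divergence of $\xi_j$ given the earlier variables. Optimize these conditional laws in reverse order by the Gibbs variational principle. This gives the recursion. Restricting to $\alpha>0$ does not change the infimum, because increasing $\alpha$ by $\varepsilon$ increases the dual function by at most $\varepsilon\log V$. ∎

### A.3 Proof of Lemma 3.5

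By (N2), we may analyze the ideal run using independent marks.

**Step 1: entropy of the block choice.** Let $\Xi_j$ collect the marks $\xi_0,\dots,\xi_j$ at all contexts $vu$ with $|u|<K$. Put $H_j=H(B\mid U,\Xi_j)$. We claim that

$$\limsup_{K\to\infty}H_j/K\le D^k-D^j.\tag{3}$$

Let $f_j=\mathbb E_{\mu_k}[f\mid Y,\xi_0,\dots,\xi_j]$, and form $F_j$ from $f_j$ as in (1). Let $\bar F$ and $\bar F_j$ be the averages of $F$ and $F_j$ over $[V]^K$. Both have mean one. Let $P\propto F$ and $P_j\propto F_j$ be the corresponding probability vectors.

Rank the blocks by increasing $U_u/P_j(u)$. Given the marks and $B=u$, the value $\tau=U_u/P(u)$ is standard exponential. Given $\tau$ as well, each other $U_{u'}$ is $P(u')\tau$ plus a standard exponential. So $u'$ precedes $u$ with probability at most $\tau P_j(u')P(u)/P_j(u)$. Summing and averaging over $\tau$, the expected rank of $u$ is at most $1+P(u)/P_j(u)$.

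Code rank $i$ with probability proportional to $1/i$. Jensen's inequality and $\mathbb E[P_j(B)/P(B)]\le1$ give

$$
\begin{aligned}
H_j&\le\mathbb E\log\frac{P(B)}{P_j(B)}+\log2+\log(1+K\log V)\\
&\le\mathbb E\log\frac{F(B)}{F_j(B)}-\mathbb E\log\bar F+O(\log K).
\end{aligned}\tag{4}
$$

For a reference rule, $\bar F=1$ and the token–mark pairs along $B$ are i.i.d. with law $\nu$. Then (3) follows at once.

Suppose instead that $f$ is a positive step function. As $K$ varies, $\bar F$ is the additive martingale of the branching cascade with weights $a_y=f(y,\xi)/V$. We use the theorem of Biggins (1977): for bounded weights with $\mathbb E\sum a_y=1$ and $\mathbb E\sum a_y\log a_y<0$, the martingale limit has mean one. Here $\mathbb E\sum a_y\log a_y=D^k-\log V<0$. Since the weights are positive, the probability that the limit vanishes equals its own $V$-th power. The limit is therefore positive almost surely.

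Under the tilted law $\mathbb P^*=\bar F\cdot\mathbb P$, the pairs along $B$ are i.i.d. with law $\nu$. For every event $E$ and $\theta>0$,

$$\mathbb P(E)\le\mathbb P(\bar F<\theta)+\mathbb P^*(E)/\theta .$$

Weak laws of large numbers thus transfer from $\mathbb P^*$ to $\mathbb P$. In particular, $K^{-1}\log(F(B)/F_j(B))\to D^k-D^j$ in probability. Also $K^{-1}\log\bar F\to0$. Both quantities are uniformly bounded, so (4) gives (3).

Likewise, the log-likelihood per token of $B$ tends to $\mathbb E_\nu\ell_Y(z)$ in probability. Its square is at most a constant times

$$1+\max_uK^{-1}\sum_t|\xi(vu_{<t})|^2 .$$

This has bounded mean, by an exponential moment and a union bound over $V^K$ blocks. Hence the expected log-likelihood per token converges too.

**Step 2: parameters.** Fix $K$ so large that $\sum_{j<k}H_j<kKc$ and the expected log-likelihood per token exceeds $\mathbb E_\nu\ell_Y(z)-\varepsilon/2$. The law of large numbers over blocks gives the perplexity bound for the ideal run.

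Choose $\delta>0$ with $\bar H=\sum_{j<k}(H_j+2\delta)<kKc$. Choose positive predictors $q_j(\cdot\mid U,\Xi_j)$, each constant on the cells of a finite box partition, with

$$\mathbb E[-\log q_j(B\mid U,\Xi_j)]\le H_j+\delta .$$

They exist by martingale convergence along finer partitions, followed by mixing with the uniform law. Set $Q=S/N^3$ and $L=\lfloor(\log Q)/\bar H\rfloor$. Generate $\lceil N/(KL)\rceil$ segments and keep the first $N$ tokens.

**Step 3: memory and rounding.** Node weights at each depth sum to at most one. So at most $Q(kL+1)$ nodes are stored. Each needs a name of $O(N)$ bits and a bounded number of accumulators. Give the accumulators precision $n^{-3}$ and range $[-n,n]$. The memory used is $O(QN\log n)=o(S)$.

Whp no accumulator overflows, since all weights are $O(\log n)$. Each computed mark then has error $O(n^{-2})$. On the ideal run, this changes a given predictor or block choice with probability $O(n^{-2})$:

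- For the predictors, step densities and greedy decoding, a change requires a Gaussian vector to lie that close to one of finitely many hyperplanes. For greedy decoding this uses the piecewise affine logits and the null tie set.
- For sampling, $\log F$ is Lipschitz in the marks, and each $\log U_u-\log U_{u'}$ has a bounded density.

A union bound shows that whp rounding changes nothing along the ideal run.

**Step 4: survival and rate.** Before any load, the negative log-weight of the ideal path is a sum of at most $kL$ independent, bounded, nonnegative terms. Its mean is at most

$$L\sum_{j<k}(H_j+\delta)\le\log Q-kL\delta .$$

By Hoeffding's inequality, it exceeds $\log Q$ with probability $e^{-\Omega(L)}=n^{-\Omega(1)}$. There are $n^{o(1)}$ loads, so whp no node of the ideal path is pruned. The decoder then commits exactly that path. The number of sweeps is at most

$$\frac{N}{kKL}+3=(1+o(1))\frac{\bar H}{kK}\cdot\frac N{\log S}\le\frac{cN}{\log S}.\qquad∎$$

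### A.4 Proof of Theorems 3.2(a) and 3.3(a)

By Lemma 3.4, for large $k$ there is a law $\nu$ with $D^k\le\log V$, $A_k<c$ and $\mathbb E_\nu\ell>\Psi(c)-\varepsilon/2$. Mix in a small amount of $\mu_k$, so that $D^k<\log V$ and the density is bounded below.

Replace the density by its conditional expectation on a fine partition. Each $D^j$ converges under refinement. So does $\mathbb E_\nu\ell$, by $L^1$ convergence and the uniform bound on second moments. The strict inequalities therefore persist, and Lemma 3.5 proves Theorem 3.2(a).

For a reference rule, let $\nu_\rho=V\rho(Y\mid z)\mu_k$. Then $D^j=\log V-H(Y\mid\xi_0,\dots,\xi_j)$, so $D^k-D^j=I_\rho(j/k)$. Since $I_\rho$ is nonincreasing and at most $\log V$,

$$A_\rho\le A_k(\nu_\rho)\le A_\rho+(\log V)/k.\tag{5}$$

The density is symmetric in the shards, so the ideal run is exactly the reference rule. Lemma 3.5 with large $k$ proves Theorem 3.3(a). ∎

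### A.5 Proof of Lemma 3.6

Condition on $w^0$ and the random string. All bounds below are uniform in them. Call an output *bad* if no schedule satisfies (2) for all the given tests.

Take one partition on which all the tests are defined. Let $X_i(v)$ be the cell containing $\xi_i(v)$, and let $\gamma$ be the product standard Gaussian measure on patterns of cells. Put $\delta=\varepsilon/(2k^2)$. For large $n$, (N1) gives, for every set $J$ of at most $m$ contexts,

$$\mathbb P(X_i(J)=\omega)\le e^{\delta|J|/2}\gamma(\omega).\tag{6}$$

Fix an arbitrary advice string. Run the decoder with it on $M$ independent prompts in succession, using the same network. Regard the state after each load as an $S$-bit message.

After each run, append $k$ loads in which each shard $i$ announces $X_i(v_1),\dots,X_i(v_N)$. These messages also fit in $S$ bits, and they determine whether the output is bad. A run now has $R'=R+k$ loads.

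**Step 1: refining the transcript.** For each shard we maintain a set $\Omega_i$ of possible weights and a set $J_i$ of *fixed* contexts. The pattern $X_i(J_i)$ is a constant $\omega_i$ on $\Omega_i$. Initially $\Omega_i$ is the whole space and $J_i$ is empty.

When shard $i$ is loaded, split $\Omega_i$ according to the message. Split each part $E$ further as follows. Choose a largest set $J'$, disjoint from $J_i$ and with $|J_i|+|J'|\le m$, for which some pattern $\omega'$ satisfies

$$\mathbb P(X_i(J')=\omega'\mid E)\ge e^{\delta|J'|}\gamma(\omega').$$

The empty set qualifies. Remove the piece $E\cap\{X_i(J')=\omega'\}$, call the remainder $E$, and repeat until it is null. This terminates because the table $X_i$ takes finitely many values.

The new $\Omega_i$ is the piece containing the true weights, and its $J'$ is added to $J_i$. The *charge* of the load is $\log(\mathbb P(\Omega_i^{\rm old})/\mathbb P(E))$, where $E$ is the set from which that piece was removed.

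The *history* consists of the prompts and pieces so far. Given the history, the shards are independent, and shard $i$ is conditioned on $\Omega_i$. Maximality, or (6) before the shard's first load, gives

$$
\mathbb P(X_i(J')=\omega'\mid\Omega_i)\le e^{\delta|J'|}\gamma(\omega')\quad\text{if }J'\cap J_i=\emptyset,\ |J_i|+|J'|\le m.\tag{7}
$$

**Step 2: few contexts are fixed.** Let $\Lambda_i$ be the total charge of shard $i$, and let $\Lambda=\sum_i\Lambda_i$. By induction,

$$\mathbb P(\Omega_i)\ge e^{-\Lambda_i+\delta|J_i|}\gamma(\omega_i).$$

Comparing with (6) gives $\sum_i|J_i|\le2\Lambda/\delta$.

Suppose a message has conditional probability $p$ and its successive pieces have conditional probabilities $p_1,p_2,\dots$. Then

$$\sum_lp_l\Big(\sum_{l'\ge l}p_{l'}\Big)^{-1/2}\le\int_0^pt^{-1/2}\,dt=2\sqrt p .$$

Summing over at most $2^S$ messages, the conditional mean of $e^{\text{charge}/2}$ is at most $2^{1+S/2}\le e^S$. Hence $\mathbb Ee^{\Lambda/2}\le e^{SMR'}$, and

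$$\mathbb P(\Lambda>4SMR')\le e^{-SMR'}.$$

Put $\Gamma=16SR'/\delta$. Outside this event, $\sum_i|J_i|\le M\Gamma/2=n^{a+b+o(1)}\le m-N$. Call a run *light* if it increases $\sum_i|J_i|$ by at most $\Gamma$ and ends with $\sum_i|J_i|\le m-N$. Outside the same event, at least half the runs are light.

**Step 3: a run is rarely both light and bad.** Condition on the history before a run. Its prompt $x$ is a prefix of an already fixed context with probability at most $kmV^{-N}=o(1)$. Assume that this does not happen.

Let $O_r$ be the set of contexts $xu$, with $|u|<N$, that are prefixes of a context fixed by the end of load $r$ of this run. Prefixes need not be proper. For $r\ge R$, also include the output contexts $v_1,\dots,v_N$. Let $\tau(v)$ be the first $r$ with $v\in O_r$. While the two bounds defining lightness hold, $|O_r|\le N(\Gamma+1)$.

Say that $v$ *reaches stage $j$ at $r$* if $r$ is the first time at which loads $\tau(v),\dots,r$ include $j$ distinct shards. For $v\in O_r$ and an ordering $\kappa$ of the shards, let $\xi^{r,\kappa}(v)$ list the marks of $v$ in this order:

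- first $\xi_0$;
- then the shards in loads $\tau(v),\dots,r$, by first appearance;
- then the remaining shards, in the order $\kappa$.

Call a string $u$ of length $l\ge1$ *available at $r$* if $xu_{<l}\in O_r$. For such a string and a test, define

$$
\mathcal T_r(u,\kappa)=\sum_{t\le l}\sum_{j=1}^{k-1}\mathbf 1\{xu_{<t}\text{ reaches stage }j\text{ at }r\}\Big(g_j\big(u_t,\xi^{r,\kappa}(xu_{<t})\big)-k\delta\Big).
$$

The indicators and orderings are determined by $\kappa$ and the history through load $r$.

A context $v$ can become fixed in shard $i$ only at a load of that shard, at or after $\tau(v)$. So when $v$ reaches stage $j$, its last $k-j$ marks are unfixed. Suppose the lightness bounds hold at load $r$. By (7) and independence of the shards, we may replace all unfixed cells in $\mathcal T_r$ by independent cells of law $\gamma$, at a cost of a factor $e^{k\delta}$ per contributing position. Integrate the last $k-j$ marks at each such position first. The defining property of a test then gives

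$$\mathbb E\big[e^{\mathcal T_r(u,\kappa)}\mid\text{history through load }r\big]\le1 .$$

Let $n_0$ be the number of tests, and set

$$\Theta=\log\big(n_0\,k!\,V N^3(\Gamma+1)\big)=(1+o(1))\log S .$$

Apply Markov's inequality and a union bound. Except with probability $R'/N^2$, in a light run we have $\mathcal T_r(u,\kappa)\le\Theta$ for every load, test, ordering and available string.

Assume these inequalities. Let $\pi_t$ order the shards by first appearance in loads $\tau(v_t),\dots,R'$. Every shard appears, because of the appended loads. The times $\tau(v_t)$ are nondecreasing and lie in $[1,R]$, so $\pi$ is a schedule.

For each $r$, take $u$ to be the longest available prefix of $y$, skipping $r$ if there is none. Take $\kappa$ to be the order of first appearance after load $r$, completed arbitrarily. In the sum over $r$, each pair $(t,j)$ contributes exactly once, with its marks in the order $\pi_t$. Thus, for large $n$,

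$$N\sum_{j=1}^{k-1}\int g_j\,d\hat\nu_\pi\le R'\Theta+k^2\delta N\le N(kc+\varepsilon).$$

So, given any earlier history, a run is both light and bad with probability at most $\zeta=kmV^{-N}+R'/N^2=o(1)$.

**Step 4: advice.** Lightness and badness are determined by the history at the end of a run. Take a union bound over the possible sets of at least $M/2$ light runs. For the fixed advice string,

$$\mathbb P(\text{all }M\text{ runs are bad})\le e^{-SMR'}+2^M\zeta^{M/2}.$$

Now use the true advice, and let $p_{\rm bad}$ be the probability that one run is bad. The runs are independent given the network, so by Jensen's inequality all are bad with probability at least $p_{\rm bad}^M$. A union bound over the $2^M$ advice strings yields

$$p_{\rm bad}\le2\big(e^{-SR'}+2\sqrt\zeta\big)\to0.\qquad∎$$

### A.6 Proof of Theorems 3.2(b) and 3.3(b)

Fix $k$, and let $g$ be bounded or equal to $|\xi|^2/4$. For each schedule, (N1) gives

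$$\sum_{y\in[V]^N}\mathbb E\exp\Big(N\int g\,d\hat\nu_\pi\Big)\le e^{o(N)}\Big(V\int e^g\,d\mu_k\Big)^N .$$

There are $e^{o(N)}$ schedules. So for each $\varepsilon'>0$, whp all outputs and schedules satisfy

$$\int g\,d\hat\nu_\pi\le\log V+\log\int e^g\,d\mu_k+\varepsilon'.\tag{8}$$

In particular, for some constant $C$, whp all the $\hat\nu_\pi$ lie in the weakly compact set $\mathcal K=\{\nu:\int|\xi|^2d\nu\le C\}$. The map $\nu\mapsto\mathbb E_\nu\ell$ is continuous on $\mathcal K$.

Define

$$\mathcal F=\Big\{\nu:\ D^k\le\log V,\ \sum_{j=1}^{k-1}(D^k-D^j)\le kc\Big\}.$$

Every law in $\mathcal F$ has $A_k\le c+(\log V)/k$. We claim that each $\nu\notin\mathcal F$ has a neighborhood on which one fixed instance of (8) or (2) fails.

If $D^k(\nu)>\log V$, the Donsker–Varadhan formula supplies a bounded continuous $g$ for (8).

Otherwise $\nu$ has a density. Let $\tilde f$ be its conditional expectation on a fine partition, and let $\tilde f_j=\mathbb E_{\mu_k}[\tilde f\mid Y,\xi_0,\dots,\xi_j]$. For $\theta>0$, the functions

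$$g_j=\log\frac{\tilde f+\theta}{\tilde f_j+\theta}$$

form a test. Letting $\theta\to0$ and then refining the partition gives $\int g_j\,d\nu\to D^k-D^j$. So some test strictly violates (2) at $\nu$, for some positive tolerance. Cell boundaries are $\nu$-null, so the violation persists in a neighborhood. This proves the claim.

By Donsker–Varadhan, these neighborhoods avoid $\mathcal F$, so $\mathcal F$ is closed. Any compact set disjoint from $\mathcal F$ is covered by finitely many of them. Lemma 3.6 and (8) therefore imply:

$$
\text{if }\mathcal C\text{ is compact and disjoint from }\mathcal F,\text{ then whp some schedule has }\hat\nu_\pi\notin\mathcal C.\tag{9}
$$

**Perplexity.** By Lemma 3.4, we may apply (9) to

$$\mathcal C=\big\{\nu\in\mathcal K:\ \mathbb E_\nu\ell\ge\Psi(c+(\log V)/k)+\varepsilon/2\big\}.$$

For every schedule, $\mathbb E_{\hat\nu_\pi}\ell=-\log\mathrm{PPL}$. Taking $k$ large and using the continuity of $\Psi$ proves Theorem 3.2(b).

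**Faithful decoding.** Choose $k$ with $c+(\log V)/k<A_\rho$. By (5), $\nu_\rho\notin\mathcal F$. Let $\mathcal C$ be the intersection of $\mathcal K$ with a closed neighborhood of $\nu_\rho$ that avoids $\mathcal F$.

Under the reference rule, (N2) shows that the pairs $(y_t,\xi(v_t))$ are within $o(1)$ of i.i.d. with law $\nu_\rho$. This law is invariant under reordering the shards. Our neighborhood contains one defined by finitely many bounded continuous functions. Hoeffding's inequality and a union bound over schedules therefore show that whp every $\hat\nu_\pi$ lies in $\mathcal C$.

This event depends only on the network, prompt and output. By (9), its probability under the decoder tends to zero. Hence the error tends to one. ∎

### A.7 Proof of Corollary 4.1

Start from a law with $D_1=D_0<\infty$. For $g,s_0>0$, put $L_0=\log(1+1/s_0)$, and add to $W$ the drift

$$u(s)=\frac{g\,e_Y}{(s+s_0)L_0},$$

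where $e_Y$ is the $Y$-th basis vector. This shifts $Z_1$ by $ge_Y$. By the Cameron–Martin formula, $D_s=D_0+\frac12\int_0^s|u|^2$. Hence

$$A\le\frac{g^2}{2L_0},\qquad D_1-D_0\le\frac{g^2}{2s_0L_0^2}.\tag{10}$$

Let $\rho$ be sampling. The law $VG_Y(Z_1)\mu$ has score $\mathbb E\ell=-h<0$, area $A_\rho>0$ and divergence $\log V-h$.

Apply the drift to $\mu$. Choose $g$ so large that the score exceeds $-h$, and then $s_0$ so small that the area is below $A_\rho$. Mix a small proportion of this law into the sampling law. By convexity, the mixture has divergence at most $\log V$, area below $A_\rho$ and score above $-h$. Thus $\Psi(c)>-h$ for some $c\in(0,A_\rho)$. Apply Theorems 3.2(a) and 3.3(b). ∎

### A.8 Proof of Theorem 4.2

Take $k=1$, so that there is only one schedule. We first prove (9) for whole-model decoders, with $\mathcal F$ replaced by

$$\mathcal F'=\{\nu:\ D^1\le\log V,\ D^1-D^0\le c\}.$$

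The $T$ calls reveal $\xi_1$ at no more than $ST\le m-N$ contexts. Given the answers, its values at any $N$ unqueried contexts are Gaussian. Their covariance is a Schur complement, with spectrum in $[1-\eta,1+\eta]$.

Reveal the answers one at a time. Until $v$ is queried, each coordinate of the conditional mean of $\xi_1(v)$ is a martingale with conditionally Gaussian increments and total variance at most $\eta$. It ever exceeds $\eta^{1/4}$ in absolute value with probability at most $2\exp(-\eta^{-1/2}/2)$. There are $e^{O(N)}$ contexts, so whp this happens for none of them. While these bounds hold, the estimate in (7) holds for any $N$ or fewer unqueried contexts, for every fixed partition and $\delta>0$ and all large $n$.

Let $O_r$ consist of the contexts $xu$, with $|u|<N$, that are prefixes of contexts submitted in calls $1,\dots,r$. Put $O_0=\emptyset$, and let $O_{T+1}$ also contain the output contexts. The set $O_r$ is known before call $r$ is answered, and the contexts in $O_r\setminus O_{r-1}$ are then unqueried.

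Let $g_0$ be a step function with $\mathbb E_{\mu_1}[e^{g_0}\mid Y,\xi_0]=1$. For a string available at $r$, sum $g_0-\delta$ over its positions with context in $O_r\setminus O_{r-1}$. The exponential of this sum has conditional mean at most one. Only $S^{1+o(1)}$ strings are available, so whp all these sums are at most $(1+o(1))\log S$. Summing over $r$ along the output gives

$$\int g_0\,d\hat\nu\le c+\delta+o(1).$$

This replaces Lemma 3.6 in the covering argument of A.6 and proves (9) for $\mathcal F'$.

**Part (a).** If $c<I_\rho(0)$, then $\nu_\rho\notin\mathcal F'$. The last argument of A.6 shows that the error tends to one. The function $I_\rho$ is nonincreasing, and martingale convergence gives $I_\rho(s)\to0$ as $s\to1$. Hence $A_\rho<I_\rho(0)$ whenever $I_\rho(0)>0$.

**Part (b).** Let $C_0$ be a Lipschitz constant for the $\ell_y$, and let $\nu\in\mathcal F'$. Replacing $\xi_1$ by a fresh Gaussian gives a law with score at most $\Psi_{\rm aux}$. Gaussian concentration and Donsker–Varadhan, applied conditionally on $(Y,\xi_0)$, give

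$$\mathbb E_\nu\ell\le\Psi_{\rm aux}+\inf_{\lambda>0}\Big(\frac c\lambda+\frac{\lambda C_0^2}2\Big)=\Psi_{\rm aux}+C_0\sqrt{2c}.$$

By (9), the bound on whole-model decoders holds with $C_1=2C_0$.

For the bound on $\Psi$, take a law with $D_1=D_0\le\log V$ and score at least $\Psi_{\rm aux}-\sqrt c$. Add the drift of A.7 with $s_0=\sqrt c$ and $g=\sqrt{2cL_0}$. For small $c$, (10) gives $A\le c$ and $D_1\le\log V+\sqrt c$. For the softmax head,

$$\ell_y(z+ge_y)-\ell_y(z)\ge(1-e^{-g})(1-G_y(z)).$$

Under the constraint $D_1\le\log V$, the laws of $(Y,Z_1)$ form a tight family. So under the starting law, $\mathbb E[1-G_Y(Z_1)]$ is bounded below by a positive constant independent of $c$. The drift therefore raises the score by $\Omega(g)=\Omega(\sqrt{c\log(1/c)})$.

Finally, mix in $\mu$ with weight $\sqrt c/\log V$. This restores $D_1\le\log V$, preserves $A\le c$, and lowers the score by only $O(\sqrt c)$. ∎
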